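\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Crit}{Crit}

\title{The Exact Minimax Risk of Joint Change Point Estimation and Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sequence of $N$ vectors in $\R^p$ that changes at most $k$ times, takes at most $L$ values, and is observed in Gaussian noise of variance $\sigma^2$. We determine its minimax squared risk, including the constant, with no assumption on segment lengths or jump sizes. If $k$ and $N/k$ grow and $Lp=o(k\ln(LN/k))$, the risk is asymptotic to $\frac12\sigma^2k\,(a+\max\{a,b\})$, where
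\[
a=p\,(1-L^{-2/p}),\qquad b=\min\{2\ln(LN/k),\,\psi\},\qquad \psi-p\ln(1+\psi/p)=2\ln(N/k).
\]
With $L=\infty$ the formula gives the risk without clustering, in every dimension. For $L=o(k)$ it follows that clustering leaves the leading term unchanged exactly when $p=o(\ln(LN/k))$. For scalar signals the risk is asymptotic to $2\sigma^2\lfloor k/2\rfloor\ln(N/k)$ for all $k\ge2$ and $L\ge2$. We give an adaptive two-pass algorithm that runs in quadratic time and attains this value when $\ln\ln N=o(\ln(N/k))$.
\end{abstract}

\section{Introduction}

Many time series return to regimes that they have already visited. Copy numbers along a genome, speakers in a recording and operating modes of a machine are examples. Estimating such a signal involves cutting it into segments and grouping the segments that share a level.

Gionis and Mannila \cite{GM} studied this task as an optimization problem. Mazhar, Rojas, Fischione and Hesamzadeh \cite{MRFH} treated it as Bayesian model selection. Their prior charges a binomial coefficient for the change points and a Stirling number for the clusters. For a scalar signal with $k$ change points and $L$ levels, their risk bound contains the terms $24\sigma^2k\ln(N/k)$ and $24\sigma^2k\ln(L-1)$. The bound concerns the exact minimizer of their criterion, which their two-pass algorithm approximates. They propose non-scalar data as an extension.

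This leaves open how much is gained by knowing that levels recur. Rates cannot settle the question. For scalar signals with $k\ge2$, the minimax rate is $\sigma^2k\ln(eN/k)$ \cite{BM,Leb,GHZ}, and two levels already force it. One needs the constant, and to our knowledge the constant has not been determined even for scalar signals without clustering. The spike priors of sparse estimation \cite{DJHS} give a lower bound of about $\sigma^2k\ln(N/k)$, while mixing all segmentations as in \cite{LB} gives an upper bound four times as large.

Nearby work uses other losses. Verzelen et al.\ \cite{VFLR} obtain sharp constants for detecting change points. Kaddouri and Ndaoud \cite{KN} study cluster recovery in slowly mixing Gaussian hidden Markov models. Gafni, Iyengar and Zeevi \cite{GIZ} study online regret with recurring means.

\textbf{Main contribution}: Theorem~\ref{main} gives the minimax risk up to a factor $1+o(1)$ as $N/k\to\infty$. It covers every dimension and every number of levels, except when $Lp$ and $k\ln(LN/k)$ have the same order. For the problem without clustering and $k\to\infty$, there is no exception. The formula shows when clustering helps and when unknown change points cost nothing to first order. In low dimension, Theorem~\ref{algo} attains the optimal constant with an efficient algorithm that needs neither $k$ nor $L$.

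\textbf{Structure of the paper}: Sections~2 and~3 set up the problem and the notation. Section~4 presents the algorithm and its oracle inequality. Section~5 introduces the criterion behind the general upper bound. Section~6 gives the minimax risk and its consequences. The proofs are in the appendices.

\section{Problem formulation}

We observe
\begin{equation}
Y_i=f_i+\sigma\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where $f_i\in\R^p$, the $\epsilon_i$ are independent $\cN(0,I_p)$ vectors, and $\sigma$ is known. An integer $x$ is a change point if $f_x\ne f_{x+1}$. Let $\cF(k,L)$ be the set of signals with at most $k$ change points and at most $L$ distinct values. The setting of \cite{MRFH} is $p=1$, with $k=d''$ and $L=d'+1$.

Writing $\|f\|^2=\sum_i|f_i|^2$, we study
\begin{equation}
R(k,L):=\sigma^{-2}\inf_{\hat f}\sup_{f\in\cF(k,L)}\E\|\hat f-f\|^2 .
\end{equation}
The infimum is over all estimators. Since $\cF(k,L)$ is a cone, $R(k,L)$ does not depend on $\sigma$. The ordinary change point problem is the case $L=k+1$. All limits are taken along sequences of parameters $(N,k,L,p)$ with
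\[
k\ge2,\qquad 2\le L\le k+1,\qquad N/k\to\infty .
\]

\section{Preliminaries and notation}

Put $W=N/k$, $w=\ln W$ and $v=\lfloor k/2\rfloor$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio is bounded away from zero and infinity. The letter $C$ denotes an absolute constant that may change from line to line.

For $x\ge0$, let $\psi(x)$ be the nonnegative solution of
\[
\psi-p\ln(1+\psi/p)=2x .
\]
Define
\begin{gather}
a_L=p\,(1-L^{-2/p}),\qquad b_L=\min\{2w+2\ln L,\ \psi(w)\},\label{ab}\\
\Phi_L=(k+1)\,a_L+v\,(b_L-a_L)_+ .\label{Phi}
\end{gather}
We allow $L=\infty$, with $a_\infty=p$ and $b_\infty=\psi(w)$.

The number $a_L$ will be the cost of a segment whose position is known. The number $b_L$ will be the largest energy that a very short segment can have while staying hidden among $W$ positions. The definitions give
\begin{equation}\label{orders}
a_L\asymp\min\{p,\ln L\},\qquad 2w\le b_L\le C(a_L+w),\qquad \Phi_L\asymp k(a_L+w).
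\end{equation}
They also give $\psi(w)\sim2w$ when $p=o(w)$.

\medskip
\textbf{Example 1.} \emph{Suppose that $L=o(k)$ and $p\sim2\ln L\sim2w$. Then $a_L/p\to1-e^{-1}$, $b_L/p\to2$ and $\psi(w)/p\to2.146\ldots$ Hence $\Phi_L\approx1.316\,kp$, whereas $\Phi_\infty\approx1.573\,kp$.}
\medskip

Entropy $H$, mutual information $I$ and Kullback--Leibler divergence $\KL$ are in nats. For random $f$ we write $\mmse(f\mid X)=\E\|f-\E[f\mid X]\|^2$. Intervals $(x,y]$ are sets of integers. For numbers $y_j$ and an index set $A$, we put $y(A)=\sum_{j\in A}y_j$.

\section{Two-pass dynamic programming with an optimal oracle inequality}

Counting segmentations charges $\ln(N/k)$ for each change point. This is too much once a rough estimate has been subtracted from the data. A remaining change point then needs to be placed only to within a small fraction of its shorter adjacent segment. The expensive configurations have short segments between long ones, and each of those uses two change points.

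The algorithm exploits this fact. Its first pass is optimal partitioning \cite{Jac}. Its second pass computes the posterior mean in a product partition model \cite{BH} whose weights are inversely proportional to segment lengths.

\medskip
\noindent\textbf{Algorithm 1.} The input is $Y$ and $\sigma$. Set $\kappa=\ln N$, $\tau=\kappa^3$, $c=4\ln(eN)$, $\sigma_0^2=\sigma^2(1+\kappa)$ and $\sigma_1^2=\sigma^2(1+1/\kappa)$.
\begin{enumerate}
\item Draw independently two standard Gaussian arrays $\xi,\xi'$ and a uniform $t\in(0,1)$. Put $X_0=Y+\sigma\kappa^{1/2}\xi$ and $X=Y-\sigma\kappa^{-1/2}\xi$.
\item \emph{First pass.} Find the segmentation and fit $\tilde f$ that minimize
\[
\|X_0-\tilde f\|^2+32\sigma_0^2(p+\ln 2N)\times(\text{number of segments}).
\]
Call its segments \emph{blocks}.
\item Put $Z=t(X-\tilde f)/\sigma_1+\sqrt{t(1-t)}\,\xi'$. For each interval $(x,y]$ inside a block, let $\ell=y-x$ and $S=\sum_{x<i\le y}Z_i$, and set
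\[
\omega_{xy}=\frac{(1+t\tau)^{-p/2}}{c\,\ell}\exp\Big(\frac{\tau|S|^2}{2\ell(1+t\tau)}\Big),\qquad
\mu_{xy}=\frac{\tau S}{\ell(1+t\tau)} .
\]
\item \emph{Second pass.} In each block $(x_-,x_+]$, start from $A_{x_-}=B_{x_+}=1$ and compute
\[
A_y=\sum_{x_-\le x<y}A_x\omega_{xy},\qquad B_x=\sum_{x<y\le x_+}\omega_{xy}B_y .
\]
For $i$ in this block, output
\[
\hat f_i=\tilde f_i+\frac{\sigma_1}{A_{x_+}}\sum_{x_-\le x<i\le y\le x_+}A_x\omega_{xy}B_y\,\mu_{xy}.
\]
\end{enumerate}

Step~1 is the usual way to split a Gaussian observation into independent parts \cite{Nem}. The random precision $t$ is a continuous version of progressive mixing \cite{YB}. Averaging the outputs of several runs can only lower the risk.

\begin{theorem}[Oracle inequality]\label{algo}
Let $N\ge16$. Algorithm~1 uses $\mathcal O(N^2p)$ operations on real numbers. For every signal $f$, every $k\ge0$ and every $g$ with $k$ change points,
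\[
\E\|\hat f-f\|^2\le\Big(1+C\,\frac{\ln\ln N}{\ln N}\Big)\|f-g\|^2+2\sigma^2v\ln\frac Nv+C\sigma^2(k+1)\,p\ln\ln N ,
\]
where $v=\lfloor k/2\rfloor$ and the middle term is zero if $v=0$.
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

When $p$ is comparable to $w$ or larger, the last term is not negligible. We then need a finer account of which segments can be found.

\section{Selection criterion for the segments that can be located}

Fix $L\le\infty$ and write $a=a_L$, $b=b_L$. A segment of energy $e$ can be detected through its norm, or by matching it against $L$ known levels. The better test supplies a log-likelihood ratio of about
\begin{equation}\label{iota}
\iota(e)=\tfrac12\max\{e-p\ln(1+e/p),\ e-2\ln L\}.
\end{equation}
This function is convex, increasing and $\frac12$-Lipschitz. Its inverse
\[
\beta(x)=\min\{\psi(x),\ 2x+2\ln L\}
\]
is concave, with $\beta(0)=0$ and $\beta(w)=b$.

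This evidence has to pay for the search over positions, and adjacent short segments share that cost. Number the segments $0,\dots,k$. Suppose that some indices in $\{1,\dots,k-1\}$ are declared \emph{free}, and that each free $j$ has a log-length $u_j\in[0,w]$. Call $j$ \emph{$u$-short} if it is free and $u_j\le u$. A \emph{$u$-run} is a maximal set of consecutive $u$-short indices. For a set $A$ of free indices, define
\begin{equation}\label{Gamma}
\Gamma(A)=\int_0^w\#\{u\text{-runs that meet }A\}\,du .
\end{equation}
The function $\Gamma$ is subadditive. Up to smaller terms, it is the logarithm of the number of distinguishable placements of the segments in $A$.

Given evidence values $x_j$ and a number $\gamma<1$, let $K$ maximize
\begin{equation}\label{crit}
\Crit(A)=\gamma\,x(A)-\Gamma(A).
\end{equation}
Appendix~C shows that the data nearly determine the positions of the segments in $K$. Each of these then costs at most $a$, to first order. Each other free segment costs its energy. A related use of extremal substructures appears in planted subgraph recovery \cite{LPRZ}.

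By maximality and subadditivity, $\gamma x(A)\le\Gamma(A)$ for every set $A$ of free indices disjoint from $K$. The next lemma turns these constraints into a bound on the hidden energy.

\begin{lemma}\label{hidden}
Let $J$ be a set of free indices. Suppose that the numbers $y_j\ge0$ satisfy $y(A)\le\Gamma(A)$ for all $A\subseteq J$. Then
\[
\sum_{j\in J}\big(\beta(y_j)-a\big)\le v\,(b-a)_++(b-a-2w)_+ .
\]
\end{lemma}
\begin{proof}
See Appendix~C.
\end{proof}

Thus, to first order, no arrangement of lengths is worse than both of two simple ones: all segments long, or long segments alternating with single samples.

\section{Exact minimax risk}

\begin{theorem}[Minimax risk]\label{main}
Let $k\ge2$, $2\le L\le k+1$ and $N/k\to\infty$.
\begin{enumerate}
\item[(i)] If $Lp=o(k\ln(LW))$, then $R(k,L)\sim\Phi_L$.
\item[(ii)] If $k\to\infty$, then $R(k,k+1)\sim\Phi_\infty$, with no condition on $p$.
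\item[(iii)] If $k\ln(LW)=o(Lp)$, then $R(k,L)\sim Lp$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~C and~D.
\end{proof}

Part (iii) follows directly from \cite{LB} and is included for completeness. The upper bounds in (i) and (ii) use the minimax theorem and do not by themselves give an efficient algorithm.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, the following hold.
\begin{itemize}
\item Low dimension: If $p=o(w)$, then for every $L$,
\[
R(k,L)\sim2\lfloor k/2\rfloor\ln(N/k).
\]
Algorithm~1 attains this value if $p\ln\ln N=o(w)$.
\item Higher dimension: If $k\to\infty$, $\ln L=o(p)$ and $Lp=o(k\ln(LW))$, then
\[
R(k,L)\sim k\ln(N/k)+2k\ln L .
\]
\item Value of clustering: If $L=o(k)$, then $R(k,L)\sim R(k,k+1)$ if and only if $p=o(\ln(LN/k))$.
\item Cost of unknown change points: If $k\to\infty$, then $R(k,k+1)\sim kp$ if and only if
\[
\liminf\frac{p}{\ln(N/k)}\ge\frac{2}{1-\ln2}=6.517\ldots
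\]
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~D.
\end{proof}

For $L=o(k)$, twice the negative log-prior of \cite{MRFH} is asymptotic to $2k\ln(N/k)+2k\ln L$. In the first two regimes above, the risk contains only half of the binomial term. The Stirling term is absent in the first regime and present in full in the second.

\section{Conclusions}

We have expressed the minimax risk of joint segmentation and clustering through two quantities: the error $a_L$ on a located segment and the energy $b_L$ of a hidden one. For scalar signals, recurring levels do not improve the worst case to first order, and two passes of dynamic programming reach the optimal constant over nearly the whole range of $k$. Recurrence starts to help when the dimension reaches the order of $\ln(LN/k)$.

Two questions remain open. When $Lp\asymp k\ln(LW)$ and $L\le k$, the risk has order $Lp$, but we have not found its constant. We also do not know in which higher dimensions $\Phi_L$ can be attained in polynomial time.

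\appendix

\section{Gaussian estimation and information}

We use the following known facts. Throughout, $\epsilon$ is independent standard Gaussian noise.

\begin{enumerate}
\item[(F1)] The minimax squared risk in a Gaussian location model equals the supremum of the Bayes risks over finitely supported priors \cite[Chapter~2]{LC}.

\item[(F2)] For finitely supported $f$, the function $m(t)=\mmse(f\mid\sqrt t f+\epsilon)$ is nonincreasing, and $2I(f;\sqrt tf+\epsilon)=\int_0^tm(s)\,ds$ \cite{GSV}.

\item[(F3)] For finitely supported $\nu\in\R^p$ and $Z=\nu+\epsilon$,
\[
\mmse(\nu\mid Z)\le p\,\big(1-e^{-2I(\nu;Z)/p}\big).
\]
Indeed, $Z$ has entropy power $e^{2I(\nu;Z)/p}$ and Fisher information $p-\mmse(\nu\mid Z)$. Their product is at least $p$ by Stam's inequality \cite{Stam}.

\item[(F4)] Let $h$ be fixed and let $\pi$ be a finite mixture of Gaussian laws. If $\hat h_t$ is the posterior mean under $\pi$ computed from $\sqrt th+\epsilon$, then \cite{GLX,Ver}
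\[
\int_0^1\E\|\hat h_t-h\|^2dt=2\KL\big(\cN(h,I)\,\|\,\pi*\cN(0,I)\big).
\]

\item[(F5)] For discrete $G$ and any score $U$, Gibbs' inequality gives
\[
H(G\mid X)\le\E\Big[\ln\sum_ge^{U(g,X)}-U(G,X)\Big].
\]
Comparison with geometric laws then shows that $n$ random integers with $\E\sum_i|z_i|\le M$ have joint entropy at most $Cn\ln(2+M/n)$.
\end{enumerate}

The next lemma trades side information for a small amount of extra data. It is in the spirit of perturbation arguments such as \cite{Mon}.

\begin{lemma}\label{side}
Let $f$ be finitely supported, $G$ discrete and $F$ arbitrary. Let $X'=f+\delta^{-1/2}\epsilon$, with $\epsilon$ independent of $(f,F,G)$. Then
\[
\mmse(f\mid F,X')\le\mmse(f\mid F,G)+2H(G\mid F)/\delta .
\]
\end{lemma}
\begin{proof}
Apply (F2) given $F$, then the chain rule, then (F2) given $(F,G)$:
\begin{align*}
\delta\mmse(f\mid F,X')&\le2I(f;X'\mid F)\le2H(G\mid F)+2I(f;X'\mid F,G)\\
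&\le2H(G\mid F)+\delta\mmse(f\mid F,G).\qedhere
\end{align*}
\end{proof}

We also need a standard model selection bound \cite{BM}, in the following form.

\begin{lemma}\label{pls}
Let $X=f+s\epsilon$. Consider finitely many subspaces $V_m$, with $\dim V_m\le D_m$ and $D_m\ge1$, and weights with $\sum_me^{-\lambda_m}\le1$. Put $\pen(m)=32s^2(D_m+\lambda_m)$. Let $(\hat m,\tilde f)$ minimize $\|X-\tilde f\|^2+\pen(\hat m)$ subject to $\tilde f\in V_{\hat m}$. Then, for every $m$ and $g\in V_m$,
\[
\E\big[\|\tilde f-f\|^2+\pen(\hat m)\big]\le3\|g-f\|^2+2\pen(m).
\]
\end{lemma}
\begin{proof}
Let $\chi_{m'}^2$ be the squared norm of the projection of $\epsilon$ on $V_{m'}+\R g$. Minimality gives
\[
\|\tilde f-f\|^2+\pen(\hat m)\le\|g-f\|^2+\pen(m)+2s\langle\epsilon,\tilde f-g\rangle .
\]
The last term is at most $4s^2\chi^2_{\hat m}+\frac12\|\tilde f-f\|^2+\frac12\|g-f\|^2$. Since $\E e^{\chi^2_{m'}/4}\le2^{(D_{m'}+1)/2}\le e^{D_{m'}}$, Jensen's inequality gives
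\[
\E\max_{m'}\{\chi^2_{m'}-4D_{m'}-4\lambda_{m'}\}\le0.
\]
Hence $4s^2\E\chi^2_{\hat m}\le\frac12\E\pen(\hat m)$, and rearranging proves the claim.
\end{proof}

\section{Two-pass dynamic programming}

\begin{proof}[Proof of Theorem~\ref{algo}]
With cumulative sums, each interval takes $\mathcal O(p)$ operations in either pass. The output is a sum of $\mathcal O(N^2)$ signals that are constant on an interval and zero elsewhere. It can be accumulated through its successive differences. This gives the running time.

\emph{First pass.} The arrays $X_0$ and $X$ are independent, with mean $f$ and variances $\sigma_0^2$ and $\sigma_1^2$. Let $\Delta=\|f-g\|^2$ and let $\tilde k$ be the number of blocks. Lemma~\ref{pls}, with weight $\ln 2N$ per segment, gives
\begin{equation}\label{pilotB}
\E\|\tilde f-f\|^2\le3\Delta+C\sigma^2\kappa^2p(k+1),\qquad
\E\tilde k\le2(k+1)+\frac{\Delta}{\sigma^2\kappa p}.
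\end{equation}

\emph{The prior.} Condition on $X_0$ and put $h=(f-\tilde f)/\sigma_1$. Then $Z/\sqrt t$ has law $\cN(\sqrt th,I)$. Define a prior $\pi$ independently on each block. Cut a block of length $n$ into pieces of lengths $\ell_0,\dots,\ell_r$ with probability $z_n^{-1}\prod_j(c\ell_j)^{-1}$. Give each piece of length $\ell$ an independent $\cN(0,\tau I_p/\ell)$ level.

Integrating out a level gives $\omega_{xy}$, and its conditional mean is $\mu_{xy}$. Thus $(\hat f-\tilde f)/\sigma_1$ is the posterior mean under $\pi$. Writing $n=\sum_j\ell_j$ inside the sum that defines $z_n$ gives
\begin{equation}\label{norm}
nz_n\le\sum_{r\ge0}(r+1)(\ln eN)^rc^{-r-1}\le1 .
\end{equation}

For a segmentation $S$ with $|S|$ pieces, let $P_S$ be the associated projection. A direct calculation gives
\[
2\KL\big(\cN(h,I)\,\|\,\cN(0,I+\tau P_S)\big)\le\|h-P_Sh\|^2+\|h\|^2/\tau+p|S|\ln(1+\tau).
\]
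Let $\pi_{\rm seg}$ be the prior law of $S$. By (F4) and the log-sum inequality, every law $\varrho$ on segmentations satisfies
\begin{multline}\label{pac}
\sigma_1^{-2}\E[\|\hat f-f\|^2\mid X_0]\le2\KL(\varrho\,\|\,\pi_{\rm seg})+\|h\|^2/\tau\\
+\E_{S\sim\varrho}\big[\|h-P_Sh\|^2+p|S|\ln(1+\tau)\big].
\end{multline}

\emph{Choice of $\varrho$.} Cut the blocks at the change points of $g$. This gives at most $k+\tilde k$ pieces, and $h_g=(g-\tilde f)/\sigma_1$ is constant on each. Move each new cut, lying between lengths $\ell$ and $\ell'$, to the right by an independent uniform integer in $[0,\min\{\ell,\ell'\}/\tau]$. Let $\varrho$ be the law of the result.

Each length changes by a factor between $1/2$ and $2$. Moving the jumps of $h_g$ in the same way changes it by at most $4\|h_g\|^2/\tau$ in squared norm. Hence
\begin{equation}\label{bias}
\|h-P_Sh\|\le\|h-h_g\|+2\|h_g\|/\sqrt\tau .
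\end{equation}

By \eqref{norm}, a block with unperturbed lengths $\ell_0,\dots,\ell_r$ contributes to $\KL(\varrho\,\|\,\pi_{\rm seg})$ at most
\[
\sum_{j=0}^r\ln\ell_j-\sum_{j=1}^r\ln\min\{\ell_{j-1},\ell_j\}-\ln n+(r+1)\ln(2c\tau).
\]
Let $M(u)$ count the maximal sets of consecutive indices with $\ell_j>e^u$. The difference of the two sums equals $\int_0^\infty M(u)\,du$. Since $n\ge\max_j\ell_j$, the first three terms are at most $\int_0^\infty(M(u)-1)_+\,du$. Moreover,
\[
(M(u)-1)_+\le\min\{\lfloor r/2\rfloor,\ ne^{-u}\}.
\]
We sum over blocks and use $\int_0^\infty\min\{v,Ne^{-u}\}\,du=v\ln(eN/v)$ to get
\[
\KL(\varrho\,\|\,\pi_{\rm seg})\le v\ln(eN/v)+C(k+\tilde k)\ln\kappa .
\]

Insert this and \eqref{bias} into \eqref{pac}, using $(x+y)^2\le(1+1/\kappa)x^2+(1+\kappa)y^2$. The conditional risk is at most
\[
\Big(1+\frac C\kappa\Big)\Delta+\frac{C}{\kappa^2}\|\tilde f-f\|^2+2\sigma_1^2v\ln\frac{eN}v+C\sigma^2(k+\tilde k)p\ln\kappa .
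\]
Taking expectations and applying \eqref{pilotB} completes the proof, because $\sigma_1^2=\sigma^2(1+1/\ln N)$.
\end{proof}

\section{Upper bound on the risk}

\begin{proof}[Proof of Lemma~\ref{hidden}]
Put $d=b-a-2w$. Each $y_j$ is at most $\Gamma(\{j\})\le w$. We first show that
\begin{equation}\label{two}
\beta(y)-a\le\min\{2y+d,\ 4y\},\qquad 0\le y\le w .
\end{equation}
The first bound holds because $\beta(w)-\beta(y)\ge2(w-y)$. For the second, put $s=\beta(y)/p$ and $\mu=\min\{\ln(1+s),\,2p^{-1}\ln L\}$. Then $2y/p=s-\mu$, $s\ge e^\mu-1$ and $a/p\ge1-e^{-\mu}$. Therefore
\[
(a+4y-\beta(y))/p\ge e^\mu-e^{-\mu}-2\mu\ge0 .
\]

Suppose that $d\le0$. Then $\beta(y)-a\le2y+dy/w\le(y/w)(b-a)_+$. At each level $u$ there are at most $v$ runs in $\{1,\dots,k-1\}$. Hence $y(J)\le vw$, which proves the claim.

Suppose now that $d>0$. Form the $v$ pairs $\{0,1\},\dots,\{2v-2,2v-1\}$. From each pair contained in $J$, choose a member with the larger $u_j$, and let $A$ be the set of chosen members. At most one free index is unpaired, so $|J\setminus A|\le v+1$. Use the second bound of \eqref{two} on $A$ and the first on $J\setminus A$:
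\begin{equation}\label{split}
\sum_{j\in J}(\beta(y_j)-a)\le2y(J)+2y(A)+(v+1)d\le2\Gamma(J)+2\Gamma(A)+(v+1)d .
\end{equation}

Fix $u$ and make two assignments of pairs to $u$-runs.
\begin{itemize}
\item To every run, assign the pair containing the index just before it. These indices are at most $k-2\le2v-1$ and differ by at least two, so the pairs exist and are distinct. Each such pair has a member that is not $u$-short.
\item To every run that meets $A$, assign the pair of one of its elements of $A$. Both members of this pair are $u$-short, so both lie in that run. These pairs are distinct from each other and from those of the first kind.
\end{itemize}
There are only $v$ pairs. Integrating over $u$ gives $\Gamma(J)+\Gamma(A)\le vw$. Thus \eqref{split} is at most $v(2w+d)+d=v(b-a)+d$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}(i) and (ii)]
It is enough to argue along subsequences. If $k$ is bounded, the hypothesis of (i) gives $p=o(w)$. We may therefore assume that
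\begin{equation}\label{alt}
k\to\infty\quad\text{or}\quad p=o(w).
\end{equation}
We also note that
\begin{equation}\label{same}
\Phi_L\sim\Phi_\infty\qquad\text{if }p=o(\ln L).
\end{equation}
Indeed, $a_L\sim p$ in that case. If $b_L<\psi(w)$, then $p\ln(1+\psi(w)/p)>2\ln L$. This forces $\psi(w)/p\to\infty$, and so $\psi(w)\sim2w\le b_L$.

Since $R(k,L)\le R(k,k+1)$, the case $p=o(\ln L)$ of (i) reduces to (ii). Two cases remain, and in both we write $\Lambda=a+w$.
\begin{itemize}
\item \emph{Clustered case.} Here $\ln L=\mathcal O(p)$. By \eqref{orders} and the hypothesis of (i), $Lp=o(k\Lambda)$.
\item \emph{Unclustered case.} The class is $\cF(k,k+1)$, and $a,b,\Phi,\iota,\beta$ are defined with $L=\infty$.
\end{itemize}

Fix $\delta>0$ and a finitely supported prior on the class. Let $X_0,X,X'$ be conditionally independent observations of $f$ with noise variances $1/\delta$, $1$ and $1/\delta$. Together they are equivalent to one observation with variance $1/(1+2\delta)$. We show that
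\begin{equation}\label{goal}
\mmse(f\mid X_0,X,X')\le\Phi+o(k\Lambda)
\end{equation}
uniformly in the prior. By (F1) and \eqref{orders}, this gives $\limsup R/\Phi\le1+2\delta$, and then we let $\delta\to0$. The $\mathcal O$ and $o$ terms below may depend on $\delta$.

\medskip
\emph{Step 1: a pilot estimate.} The class is a union of at most $(eW)^kL^{k+1}$ subspaces of dimension at most $Lp$ in the clustered case. In the unclustered case it is a union of at most $(eW)^k$ subspaces of dimension $(k+1)p$. Let $\tilde f$ be the least squares fit to $X_0$ over the class, and put $h=f-\tilde f$. Lemma~\ref{pls} with a constant penalty gives
\begin{equation}\label{pilot}
\E\|h\|^2=\mathcal O(k\Lambda).
\end{equation}

\emph{Step 2: a coarse description of $f$.} Adding artificial change points if needed, write the segments of $f$ as $S_0,\dots,S_k$, with lengths $\ell_j$ and levels $\theta_j$. Let $\rho=\lceil w\rceil$. The \emph{marks} are $0$, $N$, the multiples of $\lfloor W\rfloor$ between them, the change points of $\tilde f$, and every $\rho$-th change point of $f$. They cut the time axis into $\mathcal O(k)$ \emph{blocks}. Each block has length at most $W$, and $\tilde f$ is constant on it.

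A segment $(x,y]$ is \emph{anchored} if $[x,y]$ contains a mark, and \emph{free} otherwise. Both $S_0$ and $S_k$ are anchored. The free segments of one block are consecutive, and there are fewer than $\rho$ of them. Free segments in different blocks are separated by an anchored segment.

We approximate each $S_j$ by a subinterval $I_j$, using grids adapted to its scale as in \cite{ADH}. For an integer $\ell\ge0$, let $\ell^-$ be the largest element of
\[
\{0\}\cup\{\lceil(1+1/w)^i\rceil:i\ge0\}
\]
that does not exceed $\ell$. Then $\ell^-\ge\ell/(1+1/w)$.
\begin{itemize}
\item An anchored segment has two end pieces, one before its first mark and one after its last mark. Shorten each from its length $\ell$ to $\ell^-$, and call the resulting interval $I_j$.
\item For free $j$, put $g_j=\lceil\ell_j^-/w\rceil$. A \emph{$j$-window} is an interval $(y,\,y+\ell_j^--g_j+1]$ inside the block of $S_j$, with $y$ a multiple of $g_j$. Let $I_j$ be the first $j$-window contained in $S_j$. It exists, and $|I_j|\ge(1-2/w)\ell_j$.
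\end{itemize}
The signal $h$ is constant on each end piece and on each free segment. Hence
\begin{equation}\label{trim}
\sum_j\sum_{i\in S_j\setminus I_j}|h_i|^2\le2\|h\|^2/w .
\end{equation}
For free $j$, let $e_j=\sum_{i\in I_j}|h_i|^2$ and $\bar e_j=\lceil e_j\rceil$.

In the clustered case we also form a dictionary of at most $L$ words. Suppose that $f$ takes the value $\theta$ on $n$ samples. Let $\mu$ be the value of $\tilde f$ nearest to $\theta$, and let $\bar n\in[n,2n)$ be a power of two. Round $\sqrt{\bar n}(\theta-\mu)$ toward zero to get $z\in\mathbb Z^p$, and put $\bar\theta=\mu+z/\sqrt{\bar n}$. With $r_j=\ell_j|\theta_j-\bar\theta_j|^2$, we have
\begin{equation}\label{dict}
\sum_jr_j\le Lp=o(k\Lambda),\qquad\sum_\theta|z|^2\le2\|h\|^2 .
\end{equation}
In the unclustered case there is no dictionary, and we set $r_j=0$.

Let $G_0$ consist of the following items. We bound their entropies given $X_0$ and the preceding items, using (F5) and \eqref{pilot}.
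\begin{enumerate}
\item[(a)] Every $\rho$-th change point of $f$. The entropy is at most $(k/\rho)\ln(eW\rho)=\mathcal O(k)$.
\item[(b)] The order of all change points relative to the marks, including coincidences. The entropy is $\mathcal O(k)$.
\item[(c)] The rounded lengths. Each has $\mathcal O(w^2)$ possible values, so the entropy is $\mathcal O(k\ln w)$.
\item[(d)] The integers $\bar e_j$. The entropy is $\mathcal O(k\ln\Lambda)$.
\item[(e)] The dictionary, if there is one, but not the assignment of its words to segments. Its size and the choices of $\mu$ cost $\mathcal O(L\ln L)=\mathcal O(Lp)$. The exponents $\log_2\bar n$ sum to at most $L\log_2(2N/L)$, so they cost $\mathcal O(L\ln\ln(N/L))=\mathcal O(k\ln w)$. The vectors $z$ cost $\mathcal O\big(Lp\ln(2+k\Lambda/(Lp))\big)=o(k\Lambda)$.
\end{enumerate}
Since $\Lambda\ge w\to\infty$, we conclude that
\begin{equation}\label{G0}
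H(G_0\mid X_0)=o(k\Lambda).
\end{equation}
The pair $(X_0,G_0)$ determines $I_j$ for anchored $j$, and the set of $j$-windows for free $j$.

\medskip
\emph{Step 3: counting placements.} For free $j$, put $u_j=\ln\ell_j^-$ and $x_j=\iota(\bar e_j)$. Let $\gamma=1-w^{-1/2}$. Let $K$ maximize \eqref{crit}, with ties broken by a fixed rule. Then $K$ is determined by $G_0$. Define $G_1=(I_j)_{j\in K}$.

A \emph{placement} is a family $(I'_j)_{j\in K}$ of disjoint intervals with two properties. Each $I_j'$ is a $j$-window. For $i<j$ in the same block, the left ends of $I_i'$ and $I_j'$ differ by at most $2\rho\exp(\max_{i\le l\le j}u_l)$. The true family $G_1$ is a placement.

Let $A\subset K$ and $j\in K\setminus A$. For each $i\in A$ in the block of $j$, take the maximum of $u_l$ over the indices from $i$ to $j$ inclusive. Let $u^*$ be the least of these maxima, or $w$ if there is no such $i$. Definition \eqref{Gamma} gives
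\[
\Gamma(A\cup\{j\})-\Gamma(A)=u^*-u_j .
\]
Once the windows indexed by $A$ are fixed, the left end of $I'_j$ lies in an interval of length at most $4\rho e^{u^*}$. Since $g_j\ge e^{u_j}/w$, it has at most $5\rho w\,e^{u^*-u_j}$ possible values. Adding indices one at a time, we find that any choice of windows on a set $B\subseteq K$ extends to at most
\begin{equation}\label{count}
(5\rho w)^k\,e^{\Gamma(K)-\Gamma(B)}
\end{equation}
placements.

\medskip
\emph{Step 4: the data nearly determine $G_1$.} For a window $I$, let
\[
Z(I)=|I|^{-1/2}\sum_{i\in I}(X_i-\tilde f_i).
\]
We define a statistic $T_j$ according to which term attains the maximum in $\iota(\bar e_j)$. If it is the first term, let
\[
T_j(Z)=\frac{\bar e_j|Z|^2}{2(p+\bar e_j)}-\frac p2\ln\Big(1+\frac{\bar e_j}p\Big).
\]
Otherwise let
\[
T_j(Z)=\ln\Big(\frac1L\sum_{\bar\nu}e^{\langle Z,\bar\nu\rangle-|\bar\nu|^2/2}\Big).
\]
Here $\bar\nu=|I_j|^{1/2}(\bar\theta-\tilde f_i)$, where $\bar\theta$ runs over the dictionary and $i$ lies in the block of $S_j$. In both cases $T_j$ is determined by $(X_0,G_0)$, and $\E e^{T_j(\epsilon)}\le1$.

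Give a placement $I'$ the score
\[
U(I')=\gamma\sum_{j\in K}\min\{T_j(Z(I_j')),\,x_j\}.
\]
Write $\E'$ for expectation given $(f,X_0)$.

Consider first the true placement. The vector $Z(I_j)$ is Gaussian with identity covariance, and its mean has squared norm $e_j$. The first statistic then has mean at least $x_j-\frac12$ and variance at most $\frac32\bar e_j$. For the second, keep only the term with $\bar\theta=\bar\theta_j$. This bounds it below by a Gaussian variable with mean at least $x_j-\frac12-\frac12r_j$ and standard deviation at most $\sqrt{e_j}+\sqrt{r_j}$. Consequently,
\begin{equation}\label{true}
\E'U(G_1)\ge\gamma x(K)-C\sum_{j\in K}\big(1+\sqrt{e_j}+r_j\big).
\end{equation}

Next we sum over all placements. Call a window $I$ \emph{heavy} if $\sum_{i\in I}|h_i|^2>1$. Let $E_j$ be the sum of $|h_i|^2$ over the block of $S_j$. Each sample lies in at most $w+1$ of the $j$-windows, so at most $(w+1)E_j$ of them are heavy. If $I$ is not heavy, the mean of $Z(I)$ has norm at most one. A change of measure and H\"older's inequality then give
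\[
\E'e^{\gamma T_j(Z(I))}\le\exp\Big(\frac{\gamma}{2(1-\gamma)}\Big)\le e^{\sqrt w}.
\]

Group the placements by the set $B$ of indices with heavy windows. Disjoint windows have independent noise, and the score of a heavy window is at most $\gamma x_j$. By \eqref{count},
\begin{align}
\E'\sum_{I'}e^{U(I')}
&\le(5\rho we^{\sqrt w})^k\sum_{B\subseteq K}e^{\gamma x(B)+\Gamma(K)-\Gamma(B)}\prod_{j\in B}(w+1)E_j\notag\\
&\le(5\rho we^{\sqrt w})^k\,e^{\gamma x(K)}\prod_{j\in K}\big(1+(w+1)E_j\big).\label{all}
\end{align}
The second line uses $\Crit(B)\le\Crit(K)$.

Now apply (F5) with \eqref{true} and \eqref{all}. The terms $\gamma x(K)$ cancel. We have $\sum_{j\in K}E_j\le\rho\|h\|^2$ and $\sum_je_j\le\|h\|^2$. Jensen's inequality, \eqref{pilot} and \eqref{dict} therefore give
\begin{equation}\label{G1}
H(G_1\mid X_0,X,G_0)=\mathcal O\Big(k\sqrt\Lambda+\E\sum_jr_j\Big)=o(k\Lambda).
\end{equation}

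\emph{Step 5: estimation given $G=(G_0,G_1)$.} The variable $G$ is a function of $(f,X_0)$. Conditionally on $(X_0,G)$, the noise $X-f$ is therefore still standard Gaussian and independent of $f$.

If $j$ is anchored or belongs to $K$, the interval $I_j$ is known. Its normalized sum is an observation of $\nu=|I_j|^{1/2}\theta_j$ in standard noise. In the unclustered case this yields an estimate on $I_j$ with expected loss $p=a$.

In the clustered case, consider the uniform mixture of the laws $\cN(|I_j|^{1/2}\bar\theta,I_p)$ over the dictionary. The divergence of $\cN(\nu,I_p)$ from this mixture is at most $\ln L+r_j/2$. Put $\bar r_j=\E[r_j\mid X_0,G]$. The conditional mutual information is then at most $\ln L+\bar r_j/2$. By (F3), the posterior mean has conditional expected loss on $I_j$ at most
\[
p\,(1-L^{-2/p}e^{-\bar r_j/p})\le a+\bar r_j .
\]

On all other samples we use $\tilde f$. Let $J$ be the set of free indices outside $K$. By \eqref{pilot}, \eqref{trim} and \eqref{dict},
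\begin{equation}\label{givenG}
\mmse(f\mid X_0,X,G)\le(k+1)a+\E\sum_{j\in J}(e_j-a)+o(k\Lambda).
\end{equation}

For $A\subseteq J$, maximality of $K$ gives $\gamma x(A)\le\Gamma(K\cup A)-\Gamma(K)\le\Gamma(A)$. Thus Lemma~\ref{hidden} applies to $y_j=\gamma x_j$. Since $\beta$ is concave and $\beta(y_j)\le b$,
\[
e_j\le\beta(x_j)\le\beta(y_j)/\gamma\le\beta(y_j)+o(\Lambda).
\]
Also, $(b-a-2w)_+=o(k\Lambda)$ by \eqref{alt}. Hence \eqref{givenG} is at most $\Phi+o(k\Lambda)$.

Finally, \eqref{G0} and \eqref{G1} give $H(G\mid X_0,X)=o(k\Lambda)$. Lemma~\ref{side} with $F=(X_0,X)$ proves \eqref{goal}.
\end{proof}

\section{Lower bound on the risk and consequences}

The lower bound combines the spike prior of \cite{DJHS} with random coding. We pass from information to squared error through (F2), as in \cite{MGS,NZ}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}(i) and (ii)]
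Write $(a,b,\Phi)$ for $(a_L,b_L,\Phi_L)$ in (i) and for $(a_\infty,b_\infty,\Phi_\infty)$ in (ii). Put $\Lambda=a+w$. Passing to a subsequence, assume \eqref{alt}, and assume that $p$ is bounded or tends to infinity. Fix $\eta\in(0,1)$.

\emph{Codebooks.} For an integer $q\ge1$, define $a_q,b_q$ by \eqref{ab}. If $p$ is bounded, take $q=1$. Otherwise take $q=\lfloor L/2\rfloor$ in (i), and in (ii) take $q$ so large that $a_q\ge p-1$ and $b_q=\psi(w)$. In every case,
\[
0\le a-a_q=o(\Lambda),\qquad 0\le b-b_q=o(\Lambda).
\]
Define $s\ge0$ by $1+s=\min\{q^{2/p},1/\eta\}$. Then
\begin{equation}\label{s}
(1-\eta)a_q\le\frac{ps}{1+s}\le a_q,\qquad ps\le a_q/\eta .
\end{equation}
Draw independently $c_1,\dots,c_q$ from $\cN(0,sI_p)$ and $d_1,\dots,d_q$ from $\cN(0,b_qI_p/p)$. If $p$ is bounded, let $d_1$ instead be a fixed vector with $|d_1|^2=b_1=2w$.

\emph{Two layouts.} The signal consists of $u$ \emph{cores} of equal length $r$ and $v'$ \emph{gaps} of length $n=\lceil W/w\rceil$. We use either $(u,v')=(k+1,0)$, or $(u,v')=(v+1,v)$ with one gap between consecutive cores. Take $r=\lfloor(N-v'n)/u\rfloor$, which is at least $W/2$ for large $W$. At most $k$ samples remain at the end. They continue the level of the last core.

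Each core has level $c_l/\sqrt r$, with an independent uniform label $l$. In each gap, choose independently a uniform position and a uniform label $l$, and put the value $d_l$ there. The samples on either side of this spike continue the level of the adjacent core.

The signal has at most $k$ change points and at most $\min\{2q,k+1\}$ values, so it belongs to the class. For fixed codebooks, let $\mathcal I(t)$ and $m(t)$ be the mutual information and the mean square error in (F2). Denote their averages over the codebooks by $\bar{\mathcal I}(t)$ and $\bar m(t)$.

\emph{Upper bound on information.} Let $P$ project onto the signals that are constant on each core and zero elsewhere. Then $\E\|Pf\|^2=ups$, and
\[
\E\|f-Pf\|^2\le v'b_q+k(n+1)ps/r=v'b_q+o(k\Lambda).
\]
Mutual information is at most the average divergence from any fixed law. Taking $\cN(0,I+tsP)$ as that law gives
\begin{equation}\label{Iup}
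2\bar{\mathcal I}(t)\le up\ln(1+ts)+tv'b_q+o(k\Lambda),\qquad 0<t\le1.
\end{equation}

\emph{Information on a core.} Let $X=f+\epsilon$. For $\xi$ uniform on a finite set $\Xi$, (F5) reads
\begin{equation}\label{DV}
I(\xi;X)\ge\E T(\xi)-\E\ln\Big(\frac1{|\Xi|}\sum_{\xi'\in\Xi}e^{T(\xi')}\Big),
\end{equation}
where the scores $T(\xi')$ may depend on $X$ and on the codebooks.

Let $Z$ be the normalized sum of $X$ over a core, and let $\xi$ be its label. Take $T(l)$ to be the log-likelihood ratio of $\cN(c_l,I_p)$ to $\cN(0,(1+s)I_p)$ at $Z$. Averaged over the codebook, $T(\xi)$ has mean $\frac p2\ln(1+s)\le\ln q$ and variance $ps/(1+s)\le a_q$. Given $(\xi,c_\xi,Z)$, each other term $e^{T(l)}$ has mean one. By Jensen's inequality, the last expectation in \eqref{DV} is at most
\[
\E\ln(1+e^{T(\xi)}/q)\le\ln2+\sqrt{a_q}.
\]
Thus each core label has average information at least $\frac p2\ln(1+s)-o(\Lambda)$.

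\emph{Information on a spike.} Condition on all core labels. Let $\xi=(i_*,l_*)$ be the position and label of the spike in one gap. Apply \eqref{DV} with
\[
T(i,l)=\langle X_i,d_l\rangle-|d_l|^2/2 .
\]
Suppose first that $p\to\infty$. Then $T(\xi)$ has mean $b_q/2\le w+\ln q$ and variance $b_q+b_q^2/(2p)$. To control the other terms, condition on the core levels and on $(\xi,d_{l_*},X_{i_*})$.
\begin{itemize}
\item For $i\ne i_*$, the conditional mean of $e^{T(i,l)}$ is at most $e^\zeta$. Here $\zeta$ is the sum of $b_q|\theta|^2/(2p)+|\theta||d_{l_*}|$ over the two adjacent core levels $\theta$. Since $\E|\theta|^2=ps/r$, we have $\E\zeta=o(\Lambda)$.
\item For $i=i_*$ and $l\ne l_*$, the conditional mean is $e^{T'}$, where $T'$ is the log-likelihood ratio of $\cN(0,(1+b_q/p)I_p)$ to $\cN(0,I_p)$ at $X_{i_*}$. This variable has mean $\frac12[b_q-p\ln(1+b_q/p)]\le w$ and variance $b_q^2/(2p)$.
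\end{itemize}
By Jensen's inequality, the last expectation in \eqref{DV} is at most
\begin{multline*}
\E\ln\Big(e^\zeta+\frac{e^{T'}}n+\frac{e^{T(\xi)}}{nq}\Big)\\
\le\ln3+\E\zeta+\E(T'-\ln n)_++\E(T(\xi)-\ln nq)_+ .
\end{multline*}
This is $o(\Lambda)$, because $\ln n\ge w-\ln w$ and both standard deviations are $o(\Lambda)$. If $p$ is bounded, the same conclusion holds: the core levels are zero, the term $T'$ is absent, and $T(\xi)$ has mean $w$ and variance $2w$. Each spike thus has average conditional information at least $b_q/2-o(\Lambda)$.

\emph{Conclusion.} Given the codebooks, all labels and positions are independent. The chain rule yields
\[
2\bar{\mathcal I}(1)\ge up\ln(1+s)+v'b_q-o(k\Lambda).
\]
Subtract \eqref{Iup} at $t=1-\eta$ and use (F2):
\[
\eta\,\bar m(1-\eta)\ge2\bar{\mathcal I}(1)-2\bar{\mathcal I}(1-\eta)\ge\eta\Big(u\frac{ps}{1+s}+v'b_q\Big)-o(k\Lambda).
\]
Since $\bar m(1-\eta)\le R/(1-\eta)$, inequality \eqref{s} and the better of the two layouts give
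\[
R\ge(1-\eta)^2\max\{(k+1)a,\ (v+1)a+vb\}-o(k\Lambda).
\]
The maximum is at least $\Phi-a$, and $a=o(k\Lambda)$ by \eqref{alt}. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The class contains a subspace of dimension $Lp$, so $R(k,L)\ge Lp$. For any $M$ subspaces, Leung and Barron \cite{LB} construct an estimator whose risk exceeds that of the best projection estimator by at most $4\sigma^2\ln M$. With $M\le(eW)^kL^{k+1}$, this gives
\begin{equation}\label{LBbound}
Lp\le R(k,L)\le Lp+Ck\ln(LW),
\end{equation}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
\emph{Low dimension.} If $p=o(w)$, part (i) applies, with $a_L=o(w)$ and $b_L\sim2w$. The claim about Algorithm~1 follows from Theorem~\ref{algo} with $g=f$.

\emph{Higher dimension.} Here $a_L\sim2\ln L$. If $b_L=2w+2\ln L$, the claim follows from \eqref{Phi}. Otherwise $p\ln(1+\psi(w)/p)<2\ln L=o(p)$. Then $\psi(w)\le(2+o(1))\ln L$ and $2w\le\psi(w)^2/(2p)=o(\ln L)$. Both $\Phi_L$ and the claimed expression are then asymptotic to $2k\ln L$.

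\emph{Value of clustering.} We argue along subsequences. If $p=o(\ln(LW))$, we may assume that $p=o(w)$ or $p=o(\ln L)$. The risks are then equivalent, by the first part or by \eqref{same}. If $p\asymp\ln(LW)$, part (i) applies because $L=o(k)$, and
\[
\Phi_\infty-\Phi_L\ge(k+1-v)\,pL^{-2/p}\asymp kp\asymp\Phi_\infty .
\]
If $p/\ln(LW)\to\infty$, then \eqref{LBbound} gives $R(k,L)=o(kp)$, while $R(k,k+1)\ge kp$.

\emph{Cost of unknown change points.} By part (ii), $R(k,k+1)\sim kp$ if and only if $\limsup\psi(w)/p\le1$. By the definition of $\psi$, this is equivalent to $\limsup2w/p\le1-\ln2$.
\end{proof}

\end{document}
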